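# Backward stable finite horizon approximation in infinite dimensional mathematical programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted infinite staircase programs with uniformly bounded data and a $d$-dimensional state, in which every state can be reached from every other in $R$ periods. Nonconvex costs, integer variables and multiple optima are allowed. We construct a forward algorithm with a fixed lookahead whose entire infinite plan is the exact, unique optimum of a nearby program. In each period the linear cost coefficients change by at most $\varepsilon$ and the right hand side by at most $\delta$. The lookahead does not depend on the discount factor, and for fixed $d$ it is polynomial in $R/(\varepsilon\delta)$. If the costs may instead change by $\gamma$-Lipschitz functions, lookahead $O(R/(\gamma\delta))$ suffices in every dimension. This order is optimal for fixed $R$ and discount factors near one. Neither the change in costs nor the change in right hand sides can be omitted. We apply the results to multi-item lot sizing.

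*Key words:* Infinite horizon optimization, forecast horizon, reachability, tie-breaking, backward error, variational principle, lot sizing.

## 1. Introduction

Our subject is the infinite staircase program

$$
\text{(P)}\qquad
\begin{aligned}
&\text{minimize} && \sum_{j=1}^\infty \alpha^j c_j(y_j)\\
&\text{subject to} && A_{j-1}y_{j-1}+a_j(y_j)\ge b_j,\qquad y_j\in Y_j,\qquad j=1,2,\dots,
\end{aligned}
$$

where $0<\alpha<1$, $b_j\in\mathbb R^d$ and $A_0y_0=0$. Any of the rows may be equations. We call $s_j=A_jy_j$ the *state*. A nonlinear state can be made linear by appending it to $y_j$.

The basic question is whether an optimal plan can be carried out when only finitely many periods can be seen at a time. Schochetman and Smith [15] showed that, under reachability, the sets of solutions optimal to some terminal state converge to the optimal set of (P). Their stopping rule approximates the first decisions, and it is guaranteed to stop if the optimum is unique.

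Some condition of this kind is unavoidable. Lortz et al. [10] characterize the problems whose first decision can be found finitely, and Prat et al. [13] give a storage problem with no forecast horizon. Bean and Smith [2] obtain uniqueness for almost all interest rates under a cyclicity assumption. Rolling horizon methods have bounds on lost cost [1]. Under second order and controllability conditions, the influence of distant data decays exponentially [12, 16].

We measure error in the data instead, following Wilkinson's notion of backward error [18].

**Definition.** An *$(\varepsilon,\gamma,\delta)$-perturbation* of (P) has costs $c_j(y)+\pi_j\cdot y+\ell_j(y)$ and right hand sides $b_j-\eta_j$. For every $j$ we require that $|\pi_j|\le\varepsilon$, that $\ell_j$ is $\gamma$-Lipschitz, and that $|\eta_j|\le\delta$. An algorithm has *lookahead* $N$ if its output for period $j$ depends only on the data of periods $1,\dots,j+N$.

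We impose the following conditions, with Euclidean norms throughout. Uniformly bounded data can be scaled to satisfy the bounds in (A) and (B).

**Assumptions.**

(A) Each $Y_j$ is a non-empty compact subset of the unit ball of $\mathbb R^{n_j}$, $\|A_j\|\le1$, and $a_j$ is continuous.

(B) Each $c_j$ is continuous, with $0\le c_j\le1$.

(C) Put $S_0=\{0\}$ and $S_j=A_jY_j$. One of the following holds.

- (C1) For a fixed integer $R\ge1$ and every $j\ge0$, each state in $S_{j+R}$ can be feasibly reached from each state in $S_j$.
- (C2) Each state in each $S_j$ admits a feasible next decision. In this case we put $R=1/(1-\alpha)$.

Under these assumptions we construct algorithms whose plan is the unique optimal solution of a perturbation of (P), with the following lookaheads.

| Perturbation | Lookahead | Result |
|---|---|---|
| $(0,\gamma,\delta)$ | $CR/(\gamma\delta)$ | Theorem 4.2 |
| $(\varepsilon,0,\delta)$ | $C_d\,\big(R/(\varepsilon\delta^2)\big)^{5d+6}$ | Theorem 5.4 |
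| $(\varepsilon,\gamma,\delta)$ | $C\,\dfrac{R}{\varepsilon\delta^2}\,\log\dfrac{2R}{\varepsilon\gamma\delta}$ | Theorem 5.5 |

Here $C$ is absolute and $C_d$ depends only on $d$. Under (C1), no bound depends on $\alpha$.

The second row is our main result. For a mixed-integer linear program, it changes only the objective and right hand side vectors. For fixed $R$ and $\alpha$ near one, we show that lookahead of order $1/(\varepsilon\delta^2+\gamma\delta)$ is necessary. Thus the first row is sharp, and the better of the first and third rows is sharp up to the logarithm. We do not know the best exponent in the second row. All of these bounds concern the amount of forecasting, not the amount of computation.

The closest earlier idea is that of Ryan and Bean [14], who perturb costs to remove ties in discrete infinite horizon problems. Inverse optimality of receding horizon control [11] is also related, in a smooth time-invariant setting. Our theorems can be read as versions of the variational principles of Ekeland [5] and Stegall [17], in which the minimizer and the perturbation are both produced with a fixed lookahead. We know of no earlier result of this type for continuous or mixed variables.

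In Section 2 we record two analytic facts. In Section 3 we introduce finite approximations with elastic links. Section 4 treats nearest-point penalties, and Section 5 treats linear cost changes. In Section 6 we prove the lower bounds, and in Section 7 we give an application to lot sizing.

## 2. Mathematical preliminaries

Call $f:\mathbb R^d\to\mathbb R$ *$\nu$-concave* if $f-\nu|\cdot|^2$ is concave. A finite-valued infimum of $\nu$-concave functions is $\nu$-concave. We write $\operatorname{conv}f$ for the largest convex minorant of $f$, and $B(z,r)$ for a closed ball.

**Lemma 2.1.** *Let $f$ be $\nu$-concave and bounded below.*

(i) *If $z$ minimizes $f$, then $f(m)\le f(z)+\nu|m-z|^2$ for all $m$.*

(ii) *The function $\operatorname{conv}f$ is $\nu$-concave, and so has a $2\nu$-Lipschitz gradient.*

**Proof.** (i) For some $q$ we have $f(m)\le f(z)+q\cdot(m-z)+\nu|m-z|^2$ for all $m$. Minimality forces $q=0$.

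(ii) The value $\operatorname{conv}f(m)$ is the infimum of $\sum t_if(m+v_i)$ over convex combinations with $\sum t_iv_i=0$. Each such sum is $\nu$-concave in $m$. A convex, $\nu$-concave function has distributional Hessian between $0$ and $2\nu I$. $\square$

Fix a smooth, even probability density $\rho$ supported in $B(0,1)$. Put $\rho_h=h^{-d}\rho(\cdot/h)$ and $U_h=U*\rho_h$. If $\nabla U$ is $2\mu$-Lipschitz, then so is $\nabla U_h$, and

$$|U_h-U|\le\mu h^2. \tag{1}$$

The next lemma finds a place and a scale at which $U_h$ is nearly quadratic. It is a quantitative differentiation estimate in the spirit of Dorronsoro [4].

**Lemma 2.2.** *Let $\kappa\ge1$ and $L=20\kappa^{3/2}$, and let $\nabla U$ be $2\mu$-Lipschitz. Let $E\subseteq B(0,2)$ be measurable, with $\operatorname{vol}E\ge(4\kappa)^{-d}\operatorname{vol}B(0,1)$. Then there are $z\in E$ and $h$ with*

$$h_*:=\exp(-C_d\kappa^{5d+5})\le h\le1/L$$

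*such that*

$$\|\nabla^2U_h(m)-\nabla^2U_h(m')\|\le2\mu/\kappa,\qquad m,m'\in B(z,Lh).$$

**Proof.** The proof is given in the Appendix. $\square$

## 3. The elastic approximations

Fix $0<\delta\le1$ and $0\le\lambda\le1$, and put

$$w_j=\alpha^j,\qquad \mu=160R/\delta^2,\qquad \hat c_j(y)=c_j(y)+\lambda(1-|y|^2)\in[0,2].$$

A *move* in period $j$ is a pair $(u_j,y_j)\in\mathbb R^d\times Y_j$ that satisfies constraint $j$ with $u_j$ in place of the incoming state. A *path* $m$ on $[a,b]$ consists of moves in periods $a+1,\dots,b$ and *points* $m_a,\dots,m_b\in\mathbb R^d$. When $a=0$ we require $m_0=u_1=0$.

The point $m_j$ joins the outgoing state $s_j=A_jy_j$ to the incoming state $u_{j+1}$. The *stretch* at $j$ is

$$\sigma_j=|m_j-s_j|^2+|u_{j+1}-m_j|^2,$$

where the second term is omitted if $j=b$. An *elastic objective* has the form

$$J(m)=\chi(m_a)+w_a\mu|u_{a+1}-m_a|^2+\sum_{j=a+1}^b w_j\big[\hat c_j(y_j)+\mu\sigma_j+g_j(m_j)\big].$$

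Here $\chi$ and the $g_j$ are continuous, and $|g_j(v)|\le(1+|v|^2)/4$.

For $a<t\le b$, let $J^{<t}$ consist of the terms up to and including $w_t\hat c_t(y_t)$, and let $J^{\ge t}=J-J^{<t}$. We call the corresponding parts of a path its *head* and *tail*.

**Lemma 3.1 (repair).** *For any head $m$ and tail $m'$ at time $t$,*

$$\inf J\le J^{<t}(m)+J^{\ge t}(m')+w_t\big(4R-\tfrac12\mu\sigma_t(m')\big).$$

*In particular, if $J(m)\le\inf J+Rw_t$, then $\sigma_t(m)\le\delta^2/16$ and $|m_t|\le2$.*

**Proof.** Follow $m$ through its move in period $t$. If (C1) holds and $t+R\le b$, travel feasibly to the state $s_{t+R}(m')$ and then follow $m'$. Otherwise take any feasible continuation through period $b$. On the new portion put $m_j=u_{j+1}=s_j$, so that its stretches vanish.

Compare the result with the tail $m'$. At each altered index $j$, the cost $\hat c_{j+1}$, if present, rises by at most $2$. Since $|m_j'|^2\le2+2\sigma_j(m')$, the term $g_j$ rises by at most $2+\mu\sigma_j(m')/2$. The term $\mu\sigma_j(m')$ disappears. The weights of the altered indices sum to at most $Rw_t$, which proves the inequality.

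Taking $m'=m$ gives $\sigma_t\le10R/\mu=\delta^2/16$. Since $|s_t|\le1$, we also get $|m_t|\le2$. $\square$

**Lemma 3.2 (exchange).** *Suppose that $p$ minimizes $J$, that $a<t<b$, and that $g_t$ is affine. Moving the point $p_t$ to $v$, with everything else fixed, raises $J$ by $2\mu w_t|v-p_t|^2$.*

**Proof.** As a function of this point, $J$ is $2\mu w_t|\cdot|^2$ plus an affine function, and it is minimized at $p_t$. $\square$

We use Lemma 3.2 to move $p_t$ onto another path, after which the two paths can exchange heads.

Elastic paths are converted into exact solutions by Everett's device [6]. Given moves $(u_j,x_j)$, put

$$\eta_j=u_j-A_{j-1}x_{j-1}. \tag{2}$$

Then $x$ is feasible for the right hand sides $b_j-\eta_j$. Let $y$ be any other solution feasible for them, and put $v_j=A_j(y_j-x_j)$ and $v_0=0$. The *$y$-shift* of the path has moves $(u_j+v_{j-1},y_j)$ and points $m_j+v_j$. It leaves every difference $m_j-s_j$ and $u_{j+1}-m_j$ unchanged.

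We write $C^*$ for the optimal value of (P). It is attained, by (C) and compactness.

## 4. Exact solutions through nearest-point penalties

In this section $\lambda=0$. Fix $0<\gamma\le1$ and put

$$\beta=\gamma/10,\qquad n=\lceil1020R/(\gamma\delta)\rceil,\qquad \tau_k=kn.$$

We define targets $p_j$ recursively. For $k\ge1$, let $J_k$ be the elastic objective on $[0,\tau_k]$ with $\chi=0$ and

$$g_j(v)=\beta|v-p_j|\quad(j\le\tau_{k-1}),\qquad g_j=0\quad(j>\tau_{k-1}).$$

Choose a minimizer $m^k$, and set $p_j=m^k_j$ for $\tau_{k-1}<j\le\tau_k$. Lemma 3.1 gives $|p_j|\le2$, so the next penalties satisfy the required bound. Minimizers exist because the sublevel sets are compact.

**Lemma 4.1 (coalescence).** *Let $t_0=\tau_{k-1}+1$. Every minimizer $m$ of $J_{k+1}$ has $m_{t_0}=p_{t_0}$.*

**Proof.** Put $v_j=m_j-p_j$, and fix $t_0\le t<\tau_k$. For $t_0\le j<t$, let $o_j$ be the midpoint of the states $s_j$ and $u_{j+1}$ of $m$. The point $m_j$ minimizes

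$$2\mu|\cdot-o_j|^2+\beta|\cdot-p_j|.$$

If $v_j\ne0$, it follows that $|m_j-o_j|=\beta/(4\mu)$.

Let $m^\circ$ be the head of $m$ with these points moved to the $o_j$. Then

$$J_k^{<t}(m^\circ)\le J_{k+1}^{<t}(m)-\Delta_t,\qquad
\Delta_t=\sum_{j=t_0}^{t-1}w_j\Big(\beta|v_j|+\frac{\beta^2}{8\mu}\mathbf 1_{\{v_j\ne0\}}\Big).$$

Also $J_{k+1}^{<t}(m^k)=J_k^{<t}(m^k)$, since the new penalties vanish on $m^k$.

Join $m^\circ$ to the tail of $m^k$, and join the head of $m^k$ to the tail of $m$. These are competitors for $J_k$ and $J_{k+1}$, respectively. If both joins are made at $m_t$, their total extra cost is $2\mu w_t|v_t|^2$, by Lemma 3.2. If both are made by Lemma 3.1, it is at most $8Rw_t$. Optimality of $m^k$ and $m$ therefore gives

$$\Delta_t\le w_t\min\{2\mu|v_t|^2,\,8R\}.$$

Put $\omega_j=4\mu|v_j|/\beta$. Since the weights decrease,

$$\sum_{j=t_0}^{t-1}\big(2\omega_j+\mathbf 1_{\{\omega_j>0\}}\big)\le\min\{\omega_t^2,\ 64R\mu/\beta^2\}.$$

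Suppose that $\omega_{t_0}>0$. By induction, the left side at $t=t_0+i$ is at least $1+3+\dots+(2i-1)=i^2$, and $\omega_{t_0+i}\ge i$. Taking $i=n-2$ gives $n-2\le1012R/(\gamma\delta)$, contrary to the choice of $n$. $\square$

**Theorem 4.2.** *Assume* (A)–(C), *and let $\gamma,\delta\in(0,1]$. An algorithm with lookahead $2\lceil1020R/(\gamma\delta)\rceil$ produces $x_j$ and $\eta_j$, with $|\eta_j|\le\delta$, such that $x$ is the unique optimum for the costs $c_j(y)+\gamma|y-x_j|$ and the right hand sides $b_j-\eta_j$. Moreover,*

$$\sum_j\alpha^jc_j(x_j)\le C^*+\gamma\sum_j\alpha^j.$$

**Proof.** By Lemma 4.1, $m^k$ and any minimizer of $J_{k+1}$ share their point at $t_0$. Exchanging their heads there preserves the sum of the two objectives, so both paths remain optimal. We may thus choose $m^{k+1}$ to agree with $m^k$ through period $\tau_{k-1}+1$.

This defines an infinite path $\bar m$, with moves $(u_j,x_j)$, using lookahead $2n$. Define $\eta$ by (2). Then $\eta_1=0$, and Lemma 3.1 gives $|\eta_{j+1}|\le\sqrt{2\sigma_j}\le\delta$.

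Let $t=\tau_{k-1}$. The head of any path $m$ can be joined to $m^k$ at $\bar m_t$, at an extra cost of at most $9\mu w_t$. Hence

$$J_k^{<t}(m)-J_k^{<t}(\bar m)\ge-9\mu w_t. \tag{3}$$

Let $y$ be feasible for $b-\eta$. Apply (3) to the $y$-shift of $\bar m$ and let $k\to\infty$. We obtain

$$\sum_jw_j\big[c_j(y_j)-c_j(x_j)+\beta|y_j-x_j|\big]\ge0.$$

Since $\beta<\gamma$, this proves unique optimality.

Finally, apply (3) to an optimal solution of (P), viewed as a path with no stretch. Its penalties are at most $3\beta$ in each period, which gives the value bound. $\square$

## 5. Exact solutions through linear cost changes

The corners of the penalties made successive plans meet exactly. Linear terms can only make them approach each other. We close the remaining gap by translating one plan relative to the other, which is a change of right hand side.

Such a translation can destroy optimality however small it is, because the value functions may be rough at arbitrarily fine scales. We therefore insert a smoother function between the past and future value functions, and make the translation where that function is nearly quadratic.

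The insertion is Ilmanen's lemma, in the convex envelope form of Fathi and Zavidovique [7]. Its use here is modeled on the theorem on sums [3].

Fix $0<\varepsilon\le1$ and put

$$\lambda=\varepsilon/50,\qquad \kappa=\mu/\lambda=8000R/(\varepsilon\delta^2).$$

With $h_*$ as in Lemma 2.2, let $n$ be the least integer such that

$$16e^{-(n-1)/(2\kappa)}\le h_*^2. \tag{4}$$

Put $\tau_k=kn$, and call $[\tau_k,\tau_{k+1}]$ *block $k$*. Let $F_k$ be the elastic objective on block $k$ with $\chi=0$ and all $g_j=0$. Start with $H_0=F_0$ and $\xi_j=0$ for $j<n$.

**Forward Algorithm.** For $k=1,2,\dots$, perform the following steps. Write $\tau=\tau_k$, and let $\sum'$ denote summation over $\tau<j<\tau+n$.

*Step 1.* Form the past and future value functions

$$V(v)=w_\tau^{-1}\min_{m_\tau=v}H_{k-1}(m),\qquad
W(v)=w_\tau^{-1}\min_{m_\tau=v}\Big[F_k(m)-\lambda{\sum}'w_j|m_j|^2\Big].$$

Put

$$U=\operatorname{conv}(V+\mu|\cdot|^2)-\mu|\cdot|^2,\qquad \Phi=V+W-3\lambda|\cdot|^2.$$

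Let $E$ be the set of points that minimize $\Phi(v)+\theta\cdot v$ for some $|\theta|\le\lambda$.

*Step 2.* Choose $z=z_k\in E$ and $h=h_k$ by Lemma 2.2. Let $\theta$ correspond to $z$, and let $p$ be a path attaining $W(z)$. Define

$$\xi_\tau=\theta-6\lambda z,\qquad \xi_j=-2\lambda p_j\quad(\tau<j<\tau+n),$$

$$\varphi_k=U_h-\lambda|\cdot-z|^2,\qquad \psi_k=U_h-2\lambda|\cdot-z|^2,$$

$$H_k(m)=w_\tau\psi_k(m_\tau)+F_k(m)+\sum_{j=\tau}^{\tau+n-1}w_j\,\xi_j\cdot m_j.$$

*Step 3.* Choose a path $\bar m^{k-1}$ on block $k-1$ that minimizes $H_{k-1}(m)-w_\tau\varphi_k(m_\tau)$. Implement its moves $(u_j,x_j)$.

Let $H_k^\circ$ denote $H_k$ with $U$ in place of $U_h$. We also use the following elastic objective on $[\tau_{k-1},\tau_{k+1}]$:

$$\Psi=H_{k-1}+F_k+w_\tau(\theta\cdot m_\tau-3\lambda|m_\tau|^2)-\lambda{\sum}'w_j|m_j|^2.$$

**Lemma 5.1.** *Every step is well defined. We have $|p_j|\le2$, $|\xi_j|\le13\lambda$, $U\le V$ and $U(z)=V(z)$. Every path $m$ on block $k$ satisfies*

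$$H_k^\circ(m)-H_k^\circ(p)\ge\lambda\sum_{j=\tau}^{\tau+n-1}w_j|m_j-p_j|^2. \tag{5}$$

**Proof.** Assume inductively that $H_{k-1}$ has compact sublevel sets and that the earlier $\xi_j$ satisfy the stated bound.

Both $V$ and $W$ are infima of functions $\mu|v-v'|^2+\text{const}$, so they are $\mu$-concave. The function $W$ is bounded below, and $V(v)\ge\mu(|v|-1)_+^2-\text{const}$. Hence $\Phi$ grows quadratically. By Lemma 2.1(ii), the Hessian of $U$ lies between $-2\mu I$ and $2\mu I$.

For any $z\in E$, concatenating paths that attain $V(z)$ and $W(z)$ gives a minimizer of the corresponding $\Psi$. Lemma 3.1 shows that $|z|\le2$ and $|p_j|\le2$. The bounds on $\xi_j$ follow, and the closed set $E$ lies in $B(0,2)$.

At $z\in E$, the gradient of $\operatorname{conv}\Phi$ equals $-\theta$. This gradient is $4\mu$-Lipschitz and maps $E$ onto $B(0,\lambda)$. Thus $\operatorname{vol}E\ge(4\kappa)^{-d}\operatorname{vol}B(0,1)$, and Lemma 2.2 applies.

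Put $c=V(z)+W(z)+\xi_\tau\cdot z$. Minimality of $z$ says that

$$c+3\lambda|v-z|^2-W(v)-\xi_\tau\cdot v\le V(v).$$

The left side becomes convex when $\mu|v|^2$ is added. The definition of $U$ therefore gives

$$c+3\lambda|v-z|^2-W(v)-\xi_\tau\cdot v\le U(v)\le V(v), \tag{6}$$

with equality throughout at $z$. Completing squares also gives

$$F_k(m)+{\sum}'w_j\xi_j\cdot m_j\ge w_\tau W(m_\tau)+\lambda{\sum}'w_j\big(|m_j-p_j|^2-|p_j|^2\big),$$

with equality for $p$. Together with (6), this proves (5).

By (1) and (5), the points $m_\tau,\dots,m_{\tau+n-1}$ are bounded on each sublevel set of $H_k$. The stretch terms then bound the remaining variables, so these sets are compact.

Finally,

$$V-\varphi_k\ge\lambda|\cdot-z|^2-\mu h^2, \tag{7}$$

so the minimum in Step 3 is attained. $\square$

At time $\tau_k$ there are two points: the end $q_k$ of $\bar m^{k-1}$ and the start $q_k'$ of $\bar m^k$. Put

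$$r_k=2\sqrt\kappa\,h_k\le1/(10\kappa).$$

The next proof combines quadratic growth with semiconcavity to obtain exponential contraction. This mechanism is familiar from random Lagrangian systems [8].

**Lemma 5.2.** *All stretches $\sigma_j$ of the implemented paths are at most $\delta^2/16$. Both $q_k$ and $q_k'$ lie in $B(z_k,r_k)$.*

**Proof.** We omit the subscript $k$ where possible. The point $q$ minimizes $V-\varphi_k$, whose value at $z$ is at most $\mu h^2$. By (7), $|q-z|^2\le2\kappa h^2\le r^2$.

Continue $\bar m^{k-1}$ by $p$, with the first point of $p$ replaced by $q$. If $u$ is the first incoming state of $p$, the function

$$v\mapsto V(v)+\mu|u-v|^2+\theta\cdot v-3\lambda|v|^2$$

is $2\mu$-concave and is minimized at $z$. By Lemma 2.1(i), the continued path is within $2\mu r^2w_\tau\le Rw_\tau$ of the minimum of $\Psi$. Lemma 3.1 now bounds its stretches at all times $\tau_{k-1}<j\le\tau_k$. This holds for every $k$.

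It remains to bound $q'$. Put $m=\bar m^k$ and $v_j=m_j-p_j$, and fix $\tau<t<\tau+n$. Exchange the heads of $m$ and $p$ at the point $m_t$. Let $m'$ have the head of $m$, and let $m''$ have its tail. By Lemma 3.2,

$$H_k^\circ(m')+H_k^\circ(m'')=H_k^\circ(m)+H_k^\circ(p)+2\mu w_t|v_t|^2.$$

The paths $m$ and $m''$ have the same endpoint, so $H_k(m)\le H_k(m'')$. By (1),

$$H_k^\circ(m')-H_k^\circ(p)\le2\mu w_t|v_t|^2+2\mu w_\tau h^2.$$

Define $T_t=\sum_{j=\tau}^tw_j|v_j|^2-2\kappa w_\tau h^2$. Applying (5) to $m'$ yields

$$T_t\le2\kappa w_t|v_t|^2=2\kappa(T_t-T_{t-1}).$$

Thus $T_{t-1}\le(1-1/(2\kappa))T_t$. Also $T_{\tau+n-1}\le32\kappa w_\tau$, because $|v_t|\le4$. Iterating, we obtain

$$|q'-z|^2\le2\kappa h^2+32\kappa e^{-(n-1)/(2\kappa)}. \tag{8}$$

By (4), the right side is at most $r^2$. $\square$

**Lemma 5.3 (translation).** *Let $\zeta_k=\nabla\psi_k(q_k')-\nabla\varphi_k(q_k)$. Then $|\zeta_k|\le\lambda$, and for every $v\in\mathbb R^d$,*

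$$\varphi_k(q_k+v)-\varphi_k(q_k)+\zeta_k\cdot v\ \ge\ \psi_k(q_k'+v)-\psi_k(q_k'). \tag{9}$$

**Proof.** Lemma 5.2 gives $|\zeta_k|\le4\mu r+6\lambda r\le\lambda$.

Put $f(v)=U_h(q+v)-U_h(q'+v)$. The left side of (9) minus the right side equals

$$f(v)-f(0)-\nabla f(0)\cdot v+\lambda|v|^2.$$

Since $|\nabla f|\le4\mu r$ everywhere,

$$f(v)-f(0)-\nabla f(0)\cdot v\ge-8\mu r|v|. \tag{10}$$

This proves (9) when $|v|\ge8\kappa r$.

For smaller $v$, the segments from $q$ to $q+v$ and from $q'$ to $q'+v$ lie in $B(z,9\kappa r)\subseteq B(z,Lh)$. Lemma 2.2 then gives $\|\nabla^2f\|\le2\lambda$ between $0$ and $v$. Taylor's formula proves (9). $\square$

We can now establish the main theorem. Its proof is a verification argument of Krotov type [9], with the $\varphi_k$ serving as nonlinear prices.

**Theorem 5.4 (exact optimality).** *Assume* (A)–(C), *and let $\varepsilon,\delta\in(0,1]$. An algorithm with lookahead at most*

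$$C_d\big(R/(\varepsilon\delta^2)\big)^{5d+6}$$

*produces $x_j$, $\pi_j$ and $\eta_j$, with $|\pi_j|\le\varepsilon$ and $|\eta_j|\le\delta$, such that the following hold.*

(i) *The plan $x$ is the unique optimum for the costs $c_j(y)+\pi_j\cdot y$ and the right hand sides $b_j-\eta_j$. Indeed, every $y$ feasible for that program satisfies*

$$\sum_j\alpha^j\big[c_j(y_j)-c_j(x_j)+\pi_j\cdot(y_j-x_j)\big]\ge\frac{\varepsilon}{50}\sum_j\alpha^j|y_j-x_j|^2.$$

(ii) *Under the original costs, $\sum_j\alpha^jc_j(x_j)\le C^*+\varepsilon\sum_j\alpha^j$.*

**Proof.** Run the Forward Algorithm. Put $\xi_j'=\xi_j$, except that $\xi'_{\tau_k}=\xi_{\tau_k}+\zeta_k$ for $k\ge1$. Define $\eta$ by (2), and set

$$\pi_j=A_j^{\mathsf T}\xi_j'-2\lambda x_j.$$

Then $|\xi_j'|\le14\lambda$ and $|\pi_j|\le16\lambda\le\varepsilon$. The outputs for period $j$ use data through period $j+2n$ at most, and (4) gives the stated bound on $2n$.

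We first bound $\eta$. We have $\eta_1=0$, and inside a block $|\eta_{j+1}|\le\sqrt{2\sigma_j}\le\delta$. At $\tau=\tau_k$, stationarity with respect to the points $q$ and $q'$ gives

$$2\mu(q-s_\tau)=\nabla\varphi_k(q),\qquad 2\mu(u_{\tau+1}-q')=\nabla\psi_k(q')+\xi_\tau. \tag{11}$$

Hence

$$\eta_{\tau+1}=2(q-s_\tau)+(q'-q)+\xi_\tau'/(2\mu).$$

By Lemma 5.2, its norm is at most $\delta/2+8/\kappa\le\delta$.

Next, put

$$G_k(m)=F_k(m)+\sum_{\tau_k\le j<\tau_{k+1}}w_j\xi_j'\cdot m_j.$$

Let $(v_j)$ be bounded, with $v_0=0$. For each $k$, let $m^k$ be any path on block $k$ with points $\bar m^k_j+v_j$. Define

$$D_0=0,\qquad D_k=w_{\tau_k}\big[\varphi_k(q_k+v_{\tau_k})-\varphi_k(q_k)\big].$$

Step 3 gives $H_k(m^k)-H_k(\bar m^k)\ge D_{k+1}$. By (9), it follows that

$$G_k(m^k)-G_k(\bar m^k)\ge D_{k+1}-D_k.$$

The Hessians of the $\varphi_k$ are uniformly bounded, and by (11) so are the vectors $\nabla\varphi_k(q_k)$. Thus $D_k\to0$, and

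$$\sum_{k\ge0}\big[G_k(m^k)-G_k(\bar m^k)\big]\ge0. \tag{12}$$

For (i), take $m^k$ to be the $y$-shift of $\bar m^k$. All stretch terms cancel in (12), leaving

$$\sum_jw_j\big[\hat c_j(y_j)-\hat c_j(x_j)+\xi_j'\cdot A_j(y_j-x_j)\big]\ge0.$$

Substituting $|y_j|^2-|x_j|^2=2x_j\cdot(y_j-x_j)+|y_j-x_j|^2$ gives (i).

For (ii), let $y$ be optimal for (P). Use the moves $(A_{j-1}y_{j-1},y_j)$, and take $v_j=A_jy_j-\bar m_j^k$ for $\tau_k<j\le\tau_{k+1}$. Then $|v_j|\le3$. The only quadratic terms of these paths occur at the starts of blocks, where

$$\mu|q_k'-q_k|^2\le4\mu r_k^2\le\lambda.$$

The quadratic terms of the implemented paths are nonnegative. Hence (12) gives

$$\sum_jw_jc_j(x_j)\le C^*+(\lambda+\lambda+42\lambda)\sum_jw_j,$$

which proves (ii). $\square$

The dimension enters only through Lemma 2.2. We can avoid that lemma by allowing a very small Lipschitz term.

**Theorem 5.5.** *Assume* (A)–(C), *and let $\varepsilon,\gamma,\delta\in(0,1]$. An algorithm with lookahead at most*

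$$C\,\frac{R}{\varepsilon\delta^2}\log\frac{2R}{\varepsilon\gamma\delta}$$

*produces an $(\varepsilon,\gamma,\delta)$-perturbation of* (P) *together with its unique optimal solution.*

**Proof.** In Step 2 take $\theta=0$, any minimizer $z$ of $\Phi$, and $h=0$, with $U_0=U$. Put $r=\gamma/(10\kappa)$, and let $n$ be the least integer such that $32\kappa e^{-(n-1)/(2\kappa)}\le r^2$.

Lemma 5.1 is unchanged. Lemma 5.2 holds with this $r$, by (7) and (8), and again $|\zeta_k|\le\lambda$. By (10), inequality (9) holds after $\gamma|v|$ is added to its left side. The proof of Theorem 5.4(i) now applies with the additional costs $\ell_j(y)=\gamma|y-x_j|$. $\square$

**Remark.** Under (C1), the constructions also apply when $\alpha=1$. The plan is then strictly better, in the perturbed program, than every other feasible plan that differs from it in finitely many periods. For such plans the terminal terms in the proofs vanish.

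**Remark.** Suppose that all rows are inequalities, and that (C) still holds after each right hand side is raised by $\delta$. Applying the algorithms to this tightened program gives a plan that is also feasible for (P).

## 6. Lower bounds on the lookahead

In this section the perturbation may be chosen with knowledge of the whole future. Only the plan is subject to the lookahead restriction.

**Theorem 6.1.** *Let $0\le\varepsilon\le1/2$, $\gamma\ge0$, $0<\delta\le1/16$ and $\alpha^{N+2}\ge1/2$. Suppose that an algorithm with lookahead $N$ returns an optimal solution of some $(\varepsilon,\gamma,\delta)$-perturbation, for every program satisfying* (A), (B) *and* (C1) *with $d=R=1$. Then*

$$(N+2)(512\,\varepsilon\delta^2+64\,\gamma\delta)\ge1.$$

**Proof.** Let $T=N+2$. Take $y_j=(s_j,e_j)$, where

$$s_j\in4\delta\mathbb Z\cap[-\tfrac12,\tfrac12],\qquad |e_j|\le\tfrac34,$$

and impose the constraint $s_{j-1}-e_j=0$. After any allowed change of right hand side, every sequence of states remains feasible. Define the parity of $s$ to be that of $s/(4\delta)$.

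The costs are zero after period $T$. Up to that period they have three parts.

- Each period has cost $4\varepsilon s_j^2$.
- Periods $2,\dots,T$ have a switching cost in $[0,1/4]$. It is a continuous function of $\operatorname{dist}(s_j-e_j,8\delta\mathbb Z)$, equal to $0$ at distances up to $\delta$ and to $1/4$ at distances of $3\delta$ or more. Under every allowed perturbation, it charges $1/4$ exactly when the parity changes.
- Period $T$ charges a further $1/4$ for one specified parity.

The algorithm chooses $s_1$ without seeing period $T$, so we may specify the parity of $s_1$. Its plan must then pay a switching cost or the final charge. The discounted amount is at least $1/8$.

Fix any allowed perturbation. Its linear terms contribute $\alpha^j\theta_js_j$, with $|\theta_j|\le2\varepsilon$, plus constants. The function $4\varepsilon s^2+\theta_js$ has a minimizer in $[-1/4,1/4]$.

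For each $j\le T$ at which $s_j$ has the specified parity, move $s_j$ by $4\delta$ toward that minimizer. The new state is admissible. The quadratic rises by at most $64\varepsilon\delta^2$, and the Lipschitz terms by at most $8\gamma\delta$. The new plan pays no switching cost and no final charge. Optimality of the original plan therefore requires $T(64\varepsilon\delta^2+8\gamma\delta)\ge1/8$. $\square$

Taking $\varepsilon=\gamma=0$ shows that changes of right hand side alone cannot give a lookahead independent of $\alpha$. Changes of cost alone also fail, even for polyhedral programs with a unique optimum.

**Theorem 6.2.** *Let $\alpha\ge3/4$ and $\varepsilon+\gamma<1/7$. There is a family of polyhedral convex programs, satisfying* (A), (B) *and* (C1) *with $d=R=1$, on which no algorithm that reads finitely many periods can always find the first decision of an optimum of an $(\varepsilon,\gamma,0)$-perturbation.*

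**Proof.** Take $y_j=(s_j,e_j)\in[0,\frac12]\times[-\frac12,\frac12]$, with constraints

$$s_{j-1}-\tfrac12s_j+e_j=b_j,\qquad b_j\in[0,\tfrac14].$$

Let $c_1=0$, and let $c_j=|e_j|$ for $j\ge2$. Every feasible solution satisfies

$$s_j=\sum_{i>j}2^{j+1-i}(b_i-e_i).$$

There is exactly one feasible solution $y^0$ of cost zero. If $y$ is feasible and has cost $Z$, then

$$\sum_j\alpha^j|s_j-s_j^0|\le\frac{2Z}{2\alpha-1}\le4Z.$$

Since $e_1-e_1^0=(s_1-s_1^0)/2$, it follows that $\sum_j\alpha^j|y_j-y_j^0|\le7Z$. Hence $y^0$ is the unique optimum after every allowed change of costs. Its first state, $\sum_{i\ge2}2^{2-i}b_i$, depends on every $b_i$ with $i\ge2$. $\square$

## 7. An application to lot sizing

We extend the production model of [15] to $d$ items with setups and a shared capacity. Let $P_j$, $I_j$, $D_j$ and $Z_j$ be the vectors of production, net inventory, demand and setup indicators in period $j$, with $I_0=0$. The problem is

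$$
\text{(Q)}\qquad
\begin{aligned}
&\text{minimize}&&\sum_{j=1}^\infty\alpha^j\big[k_j(P_j,Z_j)+h_j(I_j)\big]\\
&\text{subject to}&&I_{j-1}+P_j-I_j=D_j,\qquad \textstyle\sum_iP_{ji}\le\bar P,\\
&&&0\le P_{ji}\le\bar PZ_{ji},\qquad Z_{ji}\in\{0,1\},\qquad -B\le I_{ji}\le\bar I,
\end{aligned}
$$

where $B\ge0$ and $\bar P,\bar I>0$.

**Assumptions.**

(I) The costs $k_j$ and $h_j$ are continuous, with values in $[0,G]$.

(II) For some $\nu>0$, we have $D_{ji}\ge\nu$ and $\sum_iD_{ji}\le\bar P-d\nu$ for all $i$ and $j$.

**Theorem 7.1.** *Under* (I) *and* (II), *let $\varepsilon,\delta\in(0,1]$. An algorithm with lookahead at most $C(\varepsilon\delta^2)^{-(5d+6)}$ produces the unique optimal schedule for a modified version of* (Q). *In each period, the demand vector is changed by at most $\delta$, and a linear cost with coefficient vector of norm at most $\varepsilon$ is added. The constant $C$ depends only on $d,G,\bar P,\bar I,B$ and $\nu$.*

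**Proof.** Take the inventory vector as the state, and put $R=\lceil(B+\bar I)/\nu\rceil$. To move from $I$ to $I'$ in $R$ periods, set up every item and produce $D_j+(I'-I)/R$ in each period. Assumption II makes these quantities feasible, and the inventories stay on the segment from $I$ to $I'$. Thus (C1) holds.

A fixed rescaling gives (A) and (B), and Theorem 5.4 applies. $\square$

## Appendix

**Proof of Lemma 2.2.** By scaling, take $\mu=1$. In this proof, $c$ and $C$ denote positive constants that depend only on $d$.

Let $M$ equal $\nabla^2U$ on $B(0,6)$ and zero elsewhere. Then $M$ is bounded in $L^\infty$ and in $L^2$ by $C$. For $h\le1$, we have $M*\rho_h=\nabla^2U_h$ on $B(0,5)$.

Put $\Gamma_h=h\nabla(M*\rho_h)$ and $h_i=2^{-i}/L$. The function $\Gamma_h$ is $(C/h)$-Lipschitz. Since $\rho$ is smooth and compactly supported, $\sum_i|h_i\omega|^2|\hat\rho(h_i\omega)|^2\le C$ for all frequencies $\omega$. Plancherel's theorem gives

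$$\sum_{i\ge0}\|\Gamma_{h_i}\|_2^2\le C. \tag{13}$$

Suppose that, for some $h=h_i$, the conclusion fails at every $z\in E$. By the mean value theorem, each ball $B(z,Lh)$ with $z\in E$ contains a point at which $|\Gamma_h|\ge1/(\kappa L)$. Hence $|\Gamma_h|\ge1/(2\kappa L)$ on a ball of radius $ch/(\kappa L)$ inside $B(z,2Lh)$. The average of $|\Gamma_h|^2$ over $B(z,2Lh)$ is therefore at least

$$c(\kappa L)^{-2}(\kappa L^2)^{-d}\ge c'\kappa^{-4d-5},$$

where $c'>0$ depends only on $d$.

Integrating over $z\in E$ and applying Fubini's theorem gives $\|\Gamma_h\|_2^2\ge c\kappa^{-5d-5}$. By (13), this can occur for at most $C\kappa^{5d+5}$ indices $i$. Thus some $i\le C\kappa^{5d+5}$ and some $z\in E$ satisfy the conclusion. For this index, $h_i\ge\exp(-C_d\kappa^{5d+5})$. $\square$
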